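# Safe Compressors for Activation Compressed Training: A Characterization in the Neural Tangent Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Generic activation compressed training (ACT) passes lossy copies of saved tensors to unmodified backward operators, which biases the gradient. We determine which compressors can be used in this way in the neural tangent regime: Gaussian initialization, squared loss, fixed depth and dataset, and large width. The networks are arbitrary graphs of linear maps and Lipschitz channel-wise operators, and the outputs of the linear maps are saved.

Among compressors satisfying three regularity conditions, those that never make training diverge are exactly those that act as a mixture of Ornstein–Uhlenbeck channels with nonnegative moments. Hence every regular, lossy, *unbiased* compressor diverges on some problem that uncompressed training solves. Stochastic rounding to a uniform grid containing zero, however fine, diverges on a two-layer ReLU network with a suitable dataset. Conversely, an explicit compressor using any positive number of bits per entry, plus a width-independent number of scalars, reaches zero training loss at a linear rate whenever the uncompressed tangent kernel is nonsingular. The same channels characterize linear stability at finite width for two-layer networks with Gaussian inputs, unit-norm neurons and fixed output weights.

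## 1 Introduction

Much of the memory used to train a neural network holds tensors that wait between the forward and backward passes. Activation compressed training (ACT) runs the forward pass exactly and stores these tensors with few bits [2, 3, 4].

Early ACT methods needed a separate analysis and implementation for each operator. GACT, due to Liu et al. [1], removed this requirement. It applies an unbiased quantizer to saved tensors and gives the reconstructions to whichever backward operator requests them. A nonlinear operator is then evaluated at the wrong point, so the gradient is biased. Accordingly, the convergence bound of [1] contains an error floor that no learning rate removes.

This leaves a basic question open. Can one compressor, at a fixed bit rate, be trusted on operators and data it knows nothing about? If so, which compressors can?

No guarantee can hold for all weights and inputs. If a compressor changes an entry $z_i$ with positive probability, take an activation whose derivative is slightly positive at $z_i$ and falls to $-1$ nearby. The expected backward pass then has the wrong sign. We therefore study wide, randomly initialized networks, where uncompressed training is known to converge globally [6, 7].

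In this work, we answer the question in that setting. Let $Z$ be the vector of values of one channel, and let $\hat Z$ be its reconstruction. A regular compressor is safe exactly when, in the wide limit,
$$\hat Z=\rho Z+\sqrt{1-\rho^2}\,Z',\qquad \rho\sim\nu. \tag{1}$$
Here $Z'$ is a copy of $Z$, the variables $Z,Z',\rho$ are independent, and $\nu$ is a fixed law on $[-1,1]$ with nonnegative moments. A safe compressor thus preserves the distribution of the tensor, which a lossy unbiased compressor cannot do. Its gradient bias may be large, but the bias enters the tangent kernel through a positive semidefinite operator.

Our contributions are the following. The first three concern the networks and regular compressors of Sec. 3.

- We prove that (1) is necessary and sufficient for safety (Thm. 1).
- We show that lossy unbiased compression, including a per-group quantizer of the kind used in GACT, diverges on some two-layer problem at every bit-width (Thm. 3).
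- We give a compressor that works at any positive bit rate. At large finite width it reaches zero training loss with high probability, provided the uncompressed tangent kernel is nonsingular (Thm. 2, Prop. 2).
- We obtain the same class for two-layer networks of any width with Gaussian inputs, unit-norm neurons and fixed output weights. There the mean ACT update is the exact gradient of a modified loss (Thm. 4).

## 2 Related Work

**Activation Compressed Training.** Chakrabarti and Moseley [2] save one approximate pre-activation tensor per layer and rebuild the other tensors from it, as we do. Their quantizer preserves signs, and ActNN [3] stores ReLU masks exactly. Such operator-specific designs avoid the ReLU failure shown here. AC-GC [4] and GACT [1] bound the effect of compression by the size of its error. Wei et al. [5] show that unbiased compression gives unbiased gradients for linear operators but generally not for nonlinear ones, and prove convergence when only the former are compressed. Our convergence result covers nonlinear operators and does not require a small compression error.

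**Tangent Kernels and Surrogate Gradients.** Our limit argument adapts neural tangent kernel analysis [6, 7] and Gaussian conditioning [8]. Eilers et al. [9] derive an asymmetric tangent kernel for surrogate derivatives. Their training theorem assumes that its symmetric part is positive definite. Yin et al. [10] show that a poorly chosen surrogate can be unstable, and [11] derives a kernel for networks rounded in the forward pass. We determine which compressors give a stable kernel for all operators at once.

**Distribution-Preserving Compression.** Random rotation before quantization is standard [12], and Kipnis and Reeves [13] approximate the error of spherical codes by Gaussian noise. Preserving the source distribution is an established goal in perceptual coding [14, 15]. Our algorithm combines these ideas. Our proofs also use the classification of Gaussian couplings that are diagonal in the Hermite basis [16, 17], Schoenberg's theorem [18], and Hermite expansions of network kernels [19].

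## 3 Formulation

The norm $\|\cdot\|$ is Euclidean or Frobenius unless marked otherwise, and $\mathcal W_2$ is the quadratic Wasserstein distance. Rows of matrices are treated as column vectors.

### 3.1 Activation Compressed Training

A *problem* consists of $N$ examples with labels $y\in\mathbb R^N$, a computational graph with nodes $1,\dots,L+1$, and a set $S$ of trained nodes. These are fixed as the width $n$ grows.

On example $a$, node $v\le L$ computes
$$z_{a,v}=W_vh_{a,v}\in\mathbb R^{n\times m_{a,v}}.$$
Rows are channels, and columns are positions such as pixels or graph vertices. There are two kinds of nodes.

- At an *input node*, $h_{a,v}=x_{a,v}\in\mathbb R^{d\times m_{a,v}}$ is given.
- At any other node, $h_{a,v}=n^{-1/2}\Phi_{a,v}(z_{a,1},\dots,z_{a,v-1})$, where the operator $\Phi_{a,v}$ is applied to each row.

The output node $L+1$ is of the second kind, with one position and a weight matrix of one row. Its value is $f_a(\theta)$, where $\theta=(W_v)_v$. The entries of the initial parameter $\theta_0$ are independent $\mathcal N(0,1)$. The residual is $r=f-y$, and the loss is $\mathcal L=\|r\|^2/2N$.

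Operators may mix positions and may depend on the example, as an adjacency matrix or a mask does. A bias is an input node. A convolution is a sum of nodes, one for each filter offset. The model therefore includes fully connected, residual, convolutional and graph convolutional networks with pooling. It excludes attention, normalization across channels, and weights tied between nodes.

The wide limit of a row is a family of centered Gaussian vectors $Z_{a,v}$, independent for different $v$. Write $Z_a=(Z_{a,v})_{v\le L}$. The covariance $\mathbb E Z_{a,v}Z_{b,v}^\top$ is $x_{a,v}^\top x_{b,v}$ at input nodes and $\mathbb E\,\Phi_{a,v}(Z_a)\Phi_{b,v}(Z_b)^\top$ otherwise. We always assume:

**A1.** Each $\Phi_{a,v}$ is Lipschitz, and is $C^1$ on an open set that contains $Z_a$ almost surely. Its backward rule $\Gamma_{a,vu}$ is a bounded Borel function equal to $\partial\Phi_{a,v}/\partial z_u$ on that set.

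Omitting the example index, backpropagation sets $\delta_{L+1}=1$ and computes row $i$ of $\delta_u$ as
$$\delta_{u,i}=n^{-1/2}\sum_{v>u}\Gamma_{vu}(z_i)^\top(W_v^\top\delta_v)_i. \tag{2}$$
Here $z_i$ collects the $i$-th rows, and sums over $v>u$ omit input nodes. The gradient of $f$ is $(\delta_vh_v^\top)_{v\in S}$.

ACT stores $\hat z_v=Q(z_v)$, with a fresh seed for each tensor, example and step. It evaluates $\Gamma$ and $\Phi$ at $\hat z$ in the backward pass, obtaining $\hat g_a(\theta)=(\hat\delta_v\hat h_v^\top)_{v\in S}$. Inputs and residuals are kept exactly. The update is
$$\theta_{t+1}=\theta_t-\frac{\eta}{|\mathcal B_t|}\sum_{a\in\mathcal B_t}r_a(\theta_t)\,\hat g_a(\theta_t), \tag{3}$$
where $\mathcal B_t$ is a fresh uniformly random batch of fixed size.

### 3.2 Compressors

A compressor is a randomized map $Q$ on $\mathbb R^{n\times m}$, given for all $n$ and $m$. It may code all entries jointly. We call it *regular* if it satisfies the following.

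**B1.** $\|Q(z)\|\le C_m\|z\|$, and $Q$ commutes in law with row permutations.

**B2.** For each $\Sigma\succeq0$, if $z$ has independent $\mathcal N(0,\Sigma)$ rows, then the empirical law of the rows of $(z,Q(z))$ converges in $\mathcal W_2$, in probability, to a deterministic law $\pi_\Sigma$.

**B3.** For such $z$, and any $z'$ with $\|z'-z\|=o_P(\sqrt n)$, the laws of $Q(z)$ and $Q(z')$ over a fresh seed are at $\mathcal W_2$ distance $o_P(\sqrt n)$.

We call $(\pi_\Sigma)$ the *noise channel* of $Q$. For $(Z,\hat Z)\sim\pi_\Sigma$, write $K_\Sigma F(Z)=\mathbb E[F(\hat Z)\mid Z]$. The compressor is *lossy* if $\hat Z\ne Z$ with positive probability under $\pi_1$.

For a probability measure $\nu$ on $[-1,1]$, the noise channel is $\mathrm{OU}(\nu)$ if every $\pi_\Sigma$ is given by (1) with $Z\sim\mathcal N(0,\Sigma)$. Its moments are $\lambda_k=\int\rho^k\,\nu(d\rho)$.

### 3.3 Dynamics of ACT

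Given all the $Z$'s, draw the vectors $\hat Z_{b,v}$ independently, each from the noise channel applied to $Z_{b,v}$. Let $A_v(a,b)$ be $x_{a,v}^\top x_{b,v}$ at input nodes and $\mathbb E\,\Phi_{a,v}(Z_a)\Phi_{b,v}(\hat Z_b)^\top$ otherwise. Define $B_{L+1}=1$ and
$$B_u(a,b)=\sum_{v>u}\mathbb E\big[\Gamma_{a,vu}(Z_a)^\top B_v(a,b)\,\Gamma_{b,vu}(\hat Z_b)\big],\qquad
\Theta^Q_{ab}=\sum_{v\in S}\langle A_v(a,b),B_v(a,b)\rangle. \tag{4}$$
For $Q=\mathrm{id}$, this is the neural tangent kernel. In general it need not be symmetric or positive semidefinite.

**Proposition 1.** *Let $Q$ be regular, and suppose each $\Gamma_{b,vu}$ is almost surely continuous at $\hat Z_b$. For every fixed $T$, the residuals of full-batch ACT at steps $t\le T$ converge jointly in law, as $n\to\infty$, to*
$$r_t=(I-\eta\Theta^Q/N)^tr_0,$$
*where $r_0+y$ is a centered Gaussian vector.*

We use three terms.

- A problem is *solvable* if $\Theta^{\mathrm{id}}$ is nonsingular.
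- ACT *diverges* on a problem if, for every $\eta>0$, the limiting residual $r_t$ grows exponentially almost surely.
- $Q$ is *safe* if, on every problem with $C^1$ operators and for all sufficiently small $\eta$, the sequence $r_t$ is almost surely bounded.

At finite width, divergence means that any given loss level is exceeded, with probability tending to one as $n\to\infty$.

## 4 Characterizing Safe Compressors

### 4.1 Structure of Safe Noise

**Theorem 1.** *A regular compressor is safe if and only if its noise channel is $\mathrm{OU}(\nu)$ for some $\nu$ with $\lambda_k\ge0$ for all $k$. Every other regular compressor makes ACT diverge on a solvable problem with $C^1$ operators.*

**Remark:** We assume neither Gaussian errors nor any relation between the behavior of $Q$ at different scales or tensor shapes. Safety forces this structure. The proof shows that stability makes $K_\Sigma$ commute with every Gaussian conditional expectation. In particular, the noise must have the same covariance across positions as the signal.

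Strictly positive moments give convergence at finite width.

**Theorem 2.** *Let $Q$ be regular with noise channel $\mathrm{OU}(\nu)$, where $\lambda_k>0$ for all $k$. Different nodes may use different such compressors. On every solvable problem, $\Theta^Q$ is symmetric positive definite.*

*Put $\mu=\lambda_{\min}(\Theta^Q)/N$. There is $\eta_0>0$ such that the following holds for every $\eta\in(0,\eta_0]$ and every batch size. With probability tending to one as $n\to\infty$, the iterates (3) converge and*
$$\mathcal L(\theta_t)=o\big((1-\eta\mu/2)^t\big)\qquad(t\to\infty).$$

Taking $Q=\mathrm{id}$ shows that uncompressed training solves every solvable problem. Compression still has a cost: $\mu$ can be very small at low bit rates or large depth, and ACT may reach a different interpolating solution.

### 4.2 Unbiased Compressors

The counterexamples in Thm. 1 use operators that depend on the example. Common compressors already fail on ordinary networks
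$$f(x)=n^{-1/2}W_2\,\phi(W_1x),\qquad\|x\|=1. \tag{5}$$
We consider two quantizers, each applied column by column.

- The *per-group quantizer* splits the entries at random into groups of a fixed size at least three. It rounds stochastically to a uniform grid between each group's minimum and maximum. Apart from the random grouping, this is the quantizer of [1, 3].
- The *fixed-grid quantizer* clips and rounds stochastically to $\sigma\Delta\{-J,\dots,J\}$. Here $\sigma$ is the root mean square of the column, $\Delta>0$, and $J\ge1$.

**Theorem 3.** *Both quantizers are regular. Moreover:*

*(a) Let $Q$ be regular, lossy and unbiased, meaning $\mathbb EQ(z)=z$. Then ACT diverges on a solvable problem (5) with a smooth Lipschitz activation and only $W_1$ trained. This applies to the per-group quantizer at every bit-width.*

*(b) For every $\Delta$ and $J$, ACT with the fixed-grid quantizer diverges on a solvable problem (5) with $\phi=\mathrm{ReLU}$, backward rule $\mathbf 1[\hat z>0]$, and both layers trained.*

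**Remark:** The problem depends on the quantizer, and for a fine quantizer the dataset may be large and the growth slow. There is no conflict with the bound of [1], which assumes a uniform bound on the linearization error. Here that error scales with the residual.

## 5 Constructing a Safe Compressor

Let $\mathcal C_n$ map the unit sphere of $\mathbb R^n$ to a finite set of nonzero vectors. Algorithm 1 turns this code into a compressor. It uses no information about the operators.

> **Algorithm 1: Distribution-preserving compression of $z\in\mathbb R^{n\times m}$.**
>
> *Compress.*
> 1. Use Gram–Schmidt to write $z=UR$, where $U$ has $\operatorname{rank}(z)$ orthonormal columns $u_j$.
> 2. Generate independent uniformly random orthogonal matrices $O_j$ from the seed.
> 3. Store $R$ and the index of each codeword $c_j=\mathcal C_n(O_ju_j)$.
>
> *Decompress.* Set $\hat u_j=O_j^\top c_j/\|c_j\|$ and return $\hat UR$.

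**Proposition 2.** *Suppose that, for a uniform unit vector $u$, the cosine between $u$ and $\mathcal C_n(u)$ converges in probability to $\rho>0$. Then Algorithm 1 is regular with noise channel $\mathrm{OU}(\delta_\rho)$, so Thm. 2 applies.*

*For any $\beta\in(0,1]$, keeping only the signs of the first $\lceil\beta n\rceil$ coordinates gives $\rho=\sqrt{2\beta/\pi}$. Besides the seed, this stores at most $m\lceil\beta n\rceil$ bits and $m^2$ scalars.*

The normalization matters. Multiplying the output by $\rho$ minimizes the limiting squared error, and dividing it by $\rho$ removes the limiting bias. For $\rho<1$, both choices are unsafe by Thm. 1.

We have not optimized the cost of the dense rotations, and we report no experiments.

## 6 Finite Width with Gaussian Inputs

The same class appears when the data are Gaussian and the weights are arbitrary. Let $x\sim\mathcal N(0,I_d)$ and
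$$f_w(x)=\sum_{i=1}^n\alpha_i\phi(w_i^\top x),\qquad\|w_i\|=1,$$
with $\phi$ Lipschitz and the $\alpha_i$ fixed. Let $r=f_w-y$ for a square-integrable target $y(x)$. Each saved value $w_i^\top x$ passes through a Markov kernel $K$ on $\mathbb R$. The mean ACT gradient on the product of spheres is
$$V_i(w)=\alpha_i(I-w_iw_i^\top)\,\mathbb E\big[r(x)\,(K\phi')(w_i^\top x)\,x\big].$$
Write $r^{(k)}$ for the degree-$k$ Hermite component of $r$.

**Theorem 4.** *(a) Suppose $K$ acts on $\mathcal N(0,1)$ as in (1), with all $\lambda_k\ge0$. Then, at every width and every $w$, $V$ is the spherical gradient of*
$$\mathcal L_\nu(w)=\tfrac12\|r^{(0)}\|_{L^2}^2+\tfrac12\sum_{k\ge1}\lambda_{k-1}\|r^{(k)}\|_{L^2}^2.$$
*At any point with $r=0$, the Jacobian of $V$ is symmetric positive semidefinite. If all $\lambda_k>0$, then $\mathcal L_\nu=0$ exactly when $r=0$.*

*(b) For every other $K$, there is such a network and target for which some point with $r=0$ is linearly unstable under $\dot w=-V(w)$.*

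Part (a) does not exclude local minima of $\mathcal L_\nu$. For fixed $|\rho|<1$, the scalar channel (1) can be realized exactly with finite expected code length by dithering with a random step size [20].

## 7 Conclusion

For wide Gaussian networks with channel-wise operators, we have characterized the regular compressors that are safe for generic ACT. They preserve the distribution of the saved tensor and add Ornstein–Uhlenbeck noise. Some of them reach zero training loss on every solvable problem at arbitrarily low bit rates, while no lossy unbiased compressor is safe. Attention, and feature learning in deep networks, remain open.

## A Proof of Theorems

Let $\gamma$ be the standard normal law and $H_k$ its orthonormal Hermite polynomials. For a scalar function $F$, write $[F]_k=\int FH_k\,d\gamma$. On any Gaussian space, the operator
$$T_\rho F(Z)=\mathbb E_{Z'}F\big(\rho Z+\sqrt{1-\rho^2}Z'\big)$$
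multiplies the degree-$k$ Hermite component by $\rho^k$. The class $C_b^j$ consists of bounded functions with $j$ bounded continuous derivatives.

### A.1 Proposition 1: The Limiting Dynamics

We begin with an exact expression for a change in the output. For an operator $\Phi$ with backward rule $\Gamma$, put $\Gamma(z,z)=\Gamma(z)$ and, for $z'\ne z$,
$$\Gamma(z,z')=\Gamma(z)+\frac{\big(\Phi(z')-\Phi(z)-\Gamma(z)(z'-z)\big)(z'-z)^\top}{\|z'-z\|^2}.$$
This function is bounded and satisfies $\Phi(z')-\Phi(z)=\Gamma(z,z')(z'-z)$. It is continuous at $(z,z)$ whenever $z$ lies in the open set of A1.

Let $\theta,\theta'$ differ only at trained nodes. Then
$$z_v'-z_v=(W_v'-W_v)h_v'+W_v(h_v'-h_v).$$
Solving this triangular system gives
$$f_a(\theta')-f_a(\theta)=\langle g_a(\theta,\theta'),\theta'-\theta\rangle,\qquad g_a=(\delta_vh_v'^\top)_{v\in S}, \tag{6}$$
where $\delta$ follows (2) with weights $\theta$ and matrices $\Gamma(z_i,z_i')$. We call the matrices used in (2) *gates*.

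If all weight matrices of $\theta$ and $\theta'$ have operator norm at most $4\sqrt n$, then induction over nodes, using A1 and B1, gives
$$\|g_a\|,\ \|\hat g_b\|\le C,\qquad\|z_v'-z_v\|\le C\|\theta'-\theta\|. \tag{7}$$
The constant depends only on the problem and on B1. At initialization, all operator norms are at most $3\sqrt n$ with probability tending to one.

**Lemma 1.** *Under the hypotheses of Prop. 1, let $\theta,\theta'$ be random parameters at distance $O_P(1)$ from $\theta_0$. Compute $\hat g_b(\theta)$ with seeds independent of $(\theta_0,\theta)$; the parameter $\theta'$ may depend on these seeds. Then*
$$\langle g_a(\theta,\theta'),\hat g_b(\theta)\rangle\to\Theta^Q_{ab}\quad\text{in probability}.$$
*This remains true with different compressors at different nodes. It also remains true if the rule applied to $\hat z$ is replaced, in ACT and in (4), by any bounded Borel function that is almost surely continuous at $\hat Z_b$.*

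*Proof.* Write $X\approx Y$ for $\|X-Y\|=o_P(\sqrt n)$. In this proof, $W_v$ denotes an initial weight matrix. We enlarge the probability space when needed.

*Step 1: Forward pass.* Place the columns of all examples side by side. At a non-input node, write the initial input as $h_v=U_v(h_v^\top h_v)^{1/2}$. Here $U_v$ has a fixed number of orthonormal columns and depends only on earlier node outputs. Then $G_v=W_vU_v$ is standard Gaussian and independent of the earlier nodes.

Let $\Sigma_v$ be the covariance of $(Z_{a,v})_a$, and put $z_v^\circ=G_v\Sigma_v^{1/2}$. At input nodes put $z_v^\circ=z_v(\theta_0)$. The rows of $z^\circ=(z_v^\circ)_{v\le L}$ are independent copies of $Z$.

Induction, the Lipschitz property and the law of large numbers give $h_v^\top h_v\to\Sigma_v$ and $z_v(\theta_0)\approx z_v^\circ$. At the output node, the same argument shows that $f(\theta_0)$ has a centered Gaussian limit. By (7), $z(\theta)\approx z(\theta')\approx z^\circ$.

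*Step 2: Compression.* By B3, conditionally on $(\theta_0,\theta)$ we can couple each $\hat z_{b,v}$ with a sample $\hat z^\circ_{b,v}$ of $Q(z^\circ_{b,v})$ so that $\hat z_b\approx\hat z_b^\circ$. Use independent couplings for different $v$. The conditional law of $\hat z_b^\circ$ then depends only on $z_b^\circ$.

We claim that the empirical law of the rows of $(z^\circ,\hat z_b^\circ)$ converges in $\mathcal W_2$ to the law of $(Z,\hat Z_b)$. Each $z_v^\circ$ is a linear function of $z^\circ_{b,v}$ plus an independent Gaussian remainder. These remainders and the arrays $(z^\circ_{b,v},\hat z^\circ_{b,v})$ are mutually independent. Each has exchangeable rows, by B1, and a deterministic limiting empirical law, by B2.

For an exchangeable array, convergence of the empirical law to a deterministic $\pi$ is equivalent to convergence of its first two rows to $\pi\otimes\pi$. This follows by computing the mean and variance of empirical averages. The latter property passes to juxtapositions of independent arrays. Since empirical second moments add, the claim follows.

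The Lipschitz property now gives $h_{a,v}'^\top\hat h_{b,v}\to A_v(a,b)$.

Define the *ideal gates* of the two backward passes to be $\Gamma(z^\circ_{a,i})$ and $\Gamma(\hat z^\circ_{b,i})$. The joint empirical laws of $(z_a^\circ,z_a,z_a')$ and $(\hat z_b^\circ,\hat z_b)$ converge to those of $(Z_a,Z_a,Z_a)$ and $(\hat Z_b,\hat Z_b)$. Boundedness and almost sure continuity therefore give, for the actual and ideal gates of either pass,
$$\frac1n\sum_i\|\Gamma_i-\Gamma_i^\circ\|^4\to0\quad\text{in probability}. \tag{8}$$

*Step 3: Ideal backward passes.* Let $\mathcal F$ be generated by the input weights, all the $G_v$, and $\hat z_b^\circ$. With fresh standard Gaussian matrices $G_v'$, put
$$\tilde W_v=W_v(I-U_vU_v^\top)+G_v'U_v^\top.$$
Conditioning successively on earlier nodes shows that the $\tilde W_v$ are independent standard Gaussian matrices, independent of $\mathcal F$. Also
$$W_v=\tilde W_v+Y_vU_v^\top,\qquad Y_v=G_v-\tilde W_vU_v.$$
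We have $\|Y_v\|=O_P(\sqrt n)$ for $v\le L$ and $\|Y_{L+1}\|=O_P(1)$.

Run (2) with the weights $\tilde W$ and the ideal gates, obtaining $\delta^\circ$ and $\hat\delta^\circ$. Let $C_v^n$ be the Gram matrix of $[\delta_v^\circ,\hat\delta_v^\circ]$. These columns depend only on $\mathcal F$ and on the $\tilde W_{v'}$ with $v'>v$. Hence
$$[p_v^\circ,\hat p_v^\circ]:=\tilde W_v^\top[\delta_v^\circ,\hat\delta_v^\circ]=\Xi_v(C_v^n)^{1/2},$$
where the $\Xi_v$ are independent standard Gaussian matrices, independent of $\mathcal F$.

Suppose that $C_v^n$ has a deterministic limit with off-diagonal block $B_v(a,b)$ for each $v>u$. Replacing these matrices by their limits changes $C_u^n$ by $o_P(1)$. Given $\mathcal F$, the resulting matrix is an average of $n$ independent terms with bounded variances, and terms involving two different $v$ have mean zero. By Step 2 it has a deterministic limit, whose off-diagonal block is given by (4). Downward induction yields $\delta_u^{\circ\top}\hat\delta_u^\circ\to B_u(a,b)$.

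*Step 4: Comparison.* We show by downward induction that $\|\delta_u-\delta_u^\circ\|=o_P(1)$. The argument for $\hat\delta$ is identical. For $v>u$, put $p_v=W_v(\theta)^\top\delta_v$. Then
$$p_v-p_v^\circ=(W_v(\theta)-W_v)^\top\delta_v+W_v^\top(\delta_v-\delta_v^\circ)+U_vY_v^\top\delta_v^\circ.$$
The first term is $O_P(1)$, and the second is $o_P(\sqrt n)$.

The third term is $O_P(1)$. This is immediate for $v=L+1$. For $v\le L$ and a column $q$ of $Y_v$,
$$\delta_v^{\circ\top}q=\sum_{v'>v}n^{-1/2}\sum_iq_i\,\Gamma_{v'v,i}^{\circ\top}\,p^\circ_{v',i}.$$
Given $\mathcal F$ and all the $\tilde W$'s other than $\tilde W_{v'}$, the summand for $v'$ is centered Gaussian. Its variance is $O(\|q\|^2\|\delta_{v'}^\circ\|^2/n)=O_P(1)$.

Thus $p_v\approx p_v^\circ$. Finally,
$$\|\delta_u-\delta_u^\circ\|^2\le\frac Cn\sum_{v>u}\Big(\|p_v-p_v^\circ\|^2+\sum_i\|\Gamma_{vu,i}-\Gamma^\circ_{vu,i}\|^2\|p^\circ_{v,i}\|^2\Big).$$
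This is $o_P(1)$ by (8), Cauchy–Schwarz, and the Gaussian bound $n^{-1}\sum_i\|p_{v,i}^\circ\|^4=O_P(1)$.

The lemma follows from $\langle g_a,\hat g_b\rangle=\sum_{v\in S}\langle h_v'^\top\hat h_v,\ \delta_v^\top\hat\delta_v\rangle$. ∎

*Proof of Prop. 1.* By (3), (6) and (7), both $r(\theta_t)$ and $\theta_t-\theta_0$ are $O_P(1)$ for fixed $t$. Lemma 1 gives $r(\theta_{t+1})=(I-\eta\Theta^Q/N)r(\theta_t)+o_P(1)$. Step 1 supplies the limit of $r(\theta_0)$. ∎

We will use the following consequence.

**Divergence criterion.** *If $\Theta^Q$ has an eigenvalue $\zeta$ with negative real part, then ACT diverges for suitable labels.*

Indeed, let $w$ be a left eigenvector and choose $y$ with $w^*y\ne0$. A centered Gaussian has no atom away from zero, so $w^*r_0\ne0$ almost surely. Moreover, $w^*r_t=(1-\eta\zeta/N)^tw^*r_0$, and $|1-\eta\zeta/N|>1$ for every $\eta>0$.

### A.2 Theorem 1: The Structure of Safe Noise

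The next lemma is classical [16, 17]. We include its short proof.

**Lemma 2.** *Let $Z,\hat Z\sim\gamma$ satisfy $\mathbb E[H_k(\hat Z)\mid Z]=\lambda_kH_k(Z)$ for all $k$. Then $(Z,\hat Z)$ has the law (1), for a measure $\nu$ with moments $\lambda_k$.*

*Proof.* For almost every $z$ and all $k$, $\mathbb E[\hat Z^k\mid Z=z]$ is $\lambda_kz^k$ plus a polynomial of lower degree. Let $z\to\infty$ along such points. The conditional laws of $\hat Z/z$ have moments tending to $\lambda_k$, so a subsequence converges to a law $\nu$ with these moments. Since $|\lambda_k|\le1$, this law is supported on $[-1,1]$. The conditional expectation operator and $\int T_\rho\,\nu(d\rho)$ agree on the Hermite basis, so they are equal. ∎

**Sufficiency.** Let $\mathcal H$ be the $L^2$ space of the whole Gaussian family $(Z_{a,v})$. Let $T_\rho^{(v)}$ apply $T_\rho$ to node $v$ of all examples simultaneously. Put
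$$\mathcal T=\prod_{v\le L}\int T_\rho^{(v)}\,\nu(d\rho).$$
This operator has an orthonormal eigenbasis, and its eigenvalues are products of moments $\lambda_k$. For any square-integrable function $F$ of $Z_b$, (1) gives
$$\mathbb E[F(\hat Z_b)\mid Z]=\mathcal TF. \tag{9}$$
The important feature of (9) is that $\mathcal T$ does not depend on $b$.

Define spaces, operators and vectors recursively. Start with $\mathcal K_{L+1}=\mathbb R$, $\mathcal S_{L+1}=1$ and $\beta_{a,L+1,1}=1$, and set
$$\mathcal K_u=\bigoplus_{v>u}\mathcal H\otimes\mathcal K_v,\qquad
\mathcal S_u=\bigoplus_{v>u}\mathcal T\otimes\mathcal S_v,\qquad
\beta_{a,u,j}=\bigoplus_{v>u}\sum_k\Gamma_{a,vu}(Z_a)_{kj}\otimes\beta_{a,v,k}.$$
By (4), (9) and induction, $B_u(a,b)_{jj'}=\langle\beta_{a,u,j},\mathcal S_u\beta_{b,u,j'}\rangle$.

Let $\alpha_{a,v,k}$ be the $k$-th column of $x_{a,v}$ at an input node, and $\Phi_{a,v}(Z_a)_k\in\mathcal H$ otherwise. Put
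$$\Psi_a=\bigoplus_{v\in S}\sum_k\alpha_{a,v,k}\otimes\beta_{a,v,k}.$$
Let $\mathcal S$ act on summand $v$ as $I\otimes\mathcal S_v$ at input nodes and as $\mathcal T\otimes\mathcal S_v$ otherwise. Then
$$\Theta^Q_{ab}=\langle\Psi_a,\mathcal S\Psi_b\rangle,\qquad\Theta^{\mathrm{id}}_{ab}=\langle\Psi_a,\Psi_b\rangle. \tag{10}$$

The operator $\mathcal S$ again has an orthonormal eigenbasis, with eigenvalues that are finite products of moments. If these are nonnegative, $\Theta^Q$ is symmetric positive semidefinite. Then $\|I-\eta\Theta^Q/N\|_{\mathrm{op}}\le1$ for small $\eta$, and $Q$ is safe.

**Necessity.** Take centered jointly Gaussian vectors $X_1,\dots,X_N$, of any dimensions, with covariances $\Sigma_a\ne0$. Take $F_a\in C_b^1$. We call
$$M_{ab}=\mathbb E\big[F_a(X_a)\,(K_{\Sigma_b}F_b)(X_b)\big]$$
a *test matrix*.

Every test matrix is realized by a problem. Use a frozen input node with $x_a^\top x_b=\mathbb EX_aX_b^\top$. Add a trained input node whose input is the same unit vector for all examples. Let the output operator be $F_a(z_1)\tanh(z_2)$, which is $C^1$ and Lipschitz. By (4), $\Theta^Q=cM$, where
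$$c=\mathbb E_{\pi_1}[\tanh'(Z)\tanh'(\hat Z)]>0.$$
Similarly, $\Theta^{\mathrm{id}}$ is a positive multiple of the Gram matrix of the variables $F_a(X_a)$.

Suppose $M$ has an eigenvalue with negative real part. This persists under small uniform perturbations of the $F_a$. Since $\Sigma_a\ne0$, the $C_b^1$ functions of $X_a$ form an infinite-dimensional space. We can therefore perturb the $F_a$ one at a time to make the $F_a(X_a)$ linearly independent. The problem is then solvable, and the divergence criterion applies.

It remains to assume that no test matrix has an eigenvalue with negative real part, and to deduce (1). The case $\Sigma=0$ follows from B1.

*Step 1: The distribution is preserved.* Take $N$ independent copies of $Z\sim\mathcal N(0,\Sigma)$ and a common function $F$. The all-ones vector has eigenvalue
$$\langle F,K_\Sigma F\rangle+(N-1)\,\mathbb EF(Z)\,\mathbb EF(\hat Z).$$
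Letting $N\to\infty$ gives $\mathbb EF(Z)\,\mathbb EF(\hat Z)\ge0$. If the two means differed, subtracting their midpoint from $F$ would violate this inequality. Hence $\hat Z$ has the law of $Z$, and $K_\Sigma$ is a contraction on $L^2$.

*Step 2: The noise commutes with Gaussian conditioning.* Let $(Z,Y)$ be centered and jointly Gaussian, with nonzero covariances $\Sigma$ and $\Sigma'$. Write $K=K_\Sigma$ and $K'=K_{\Sigma'}$. For $G\in C_b^1$, put
$$u(Z)=\mathbb E[G(Y)\mid Z],\qquad v(Z)=\mathbb E[K'G(Y)\mid Z].$$
Since $Y$ is a linear function of $Z$ plus independent noise, we may take $u\in C_b^1$. We claim that
$$Ku=v. \tag{11}$$

Let $Y_1,\dots,Y_\ell$ be conditionally independent copies of $Y$ given $Z$. Form the test matrix with a function $F\in C_b^1$ on $Z$ and the function $G/\sqrt\ell$ on each $Y_j$. By symmetry, it preserves the span of $e_0$ and $\ell^{-1/2}\sum_{j=1}^\ell e_j$. In this basis its restriction is
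$$\begin{pmatrix}\langle F,KF\rangle&\langle F,v\rangle\\ \langle u,KF\rangle&\langle u,v\rangle+O(1/\ell)\end{pmatrix}.$$
A negative determinant would give a negative eigenvalue. Letting $\ell\to\infty$, we obtain
$$\langle F,KF\rangle\langle u,v\rangle-\langle F,v\rangle\langle u,KF\rangle\ge0\qquad\text{for all }F\in C_b^1.$$

The left side vanishes at $F=u$, so its derivative there vanishes in every direction $D\in C_b^1$. That derivative is
$$\langle u,v\rangle\langle D,Ku\rangle-\langle u,Ku\rangle\langle D,v\rangle.$$
By density, $\langle u,v\rangle Ku=\langle u,Ku\rangle v$.

Adding a constant to $G$ adds the same constant to $u$, $v$ and $Ku$, so we may assume $G\ge1$. Both inner products are then positive, and $Ku$ is a multiple of $v$. By Step 1, both functions have mean $\mathbb EG(Y)>0$. This proves (11).

*Step 3: The scalar case.* Apply (11) to standard normal scalars with correlation $1/2$. By density, $K_1T_{1/2}=T_{1/2}K_1$ on $L^2(\gamma)$. The eigenvalues of $T_{1/2}$ are simple, so $K_1H_k=\lambda_kH_k$ for some $\lambda_k$. Test matrices of size one give $\langle F,K_1F\rangle\ge0$, so $\lambda_k\ge0$. By Lemma 2, $K_1=\int T_\rho\,\nu(d\rho)$.

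*Step 4: General covariance.* Let $Z\sim\mathcal N(0,\Sigma)$ and $\omega^\top\Sigma\omega=1$. Applying (11) with $Y=\omega^\top Z$ gives
$$\mathbb E[G(\omega^\top\hat Z)\mid Z]=\int(T_\rho G)(\omega^\top Z)\,\nu(d\rho).$$
Take $G$ to be a sine or cosine of any frequency. The conditional characteristic function of $\hat Z$ then agrees with that of (1) at each frequency outside $\ker\Sigma$. These frequencies are dense, so the joint characteristic functions of $(Z,\hat Z)$ agree everywhere. Thus $\pi_\Sigma$ is given by (1), with the same $\nu$ for every $\Sigma$. ∎

### A.3 Theorem 2: Convergence of ACT

Formula (10) also holds when $\nu$ depends on the node. All eigenvalues of $\mathcal S$ are now positive, and solvability says that the $\Psi_a$ are linearly independent. Hence $\Theta^Q\succ0$. Since $\hat Z_b$ has the law of $Z_b$, A1 supplies the continuity needed in Lemma 1.

At each step, define $\hat g_b$ for all $b$, including examples outside the batch. By (6),
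$$r(\theta_{t+1})=(I-\eta\hat\Theta_tD_t)\,r(\theta_t),\qquad(\hat\Theta_t)_{ab}=\langle g_a(\theta_t,\theta_{t+1}),\hat g_b(\theta_t)\rangle.$$
Here $D_t$ is diagonal, with entries $1/|\mathcal B_t|$ on the batch and zero elsewhere, so $\mathbb ED_t=I/N$. Let $e(\theta)$ be the expectation of $\|\hat\Theta_t-\Theta^Q\|_{\mathrm{op}}$ for one step started at $\theta$.

Fix $R_0,R>0$. Let $\mathcal G$ be the event that $\|r(\theta_0)\|\le R_0$ and all initial operator norms are at most $3\sqrt n$. Define
$$\tau_1=\inf\{t:\|\theta_t-\theta_0\|>R\},\qquad\tau_2=\inf\{t:e(\theta_t)>\mu/4\},\qquad\tau=\min(\tau_1,\tau_2).$$
On $\mathcal G$ and before $\tau_1$, the residual and the next step have size bounded independently of $n$. For large $n$, (7) therefore holds with a constant $C$ independent of $R_0$ and $R$. In particular, $\|\hat\Theta_t\|_{\mathrm{op}}\le NC^2$.

Let $\theta^*=\theta_{\tau_2}$ on $\mathcal G\cap\{\tau_2<\tau_1\}$, and $\theta^*=\theta_0$ otherwise. Apply Lemma 1 to a fresh step from $\theta^*$. Bounded convergence gives $\mathbb E[e(\theta^*)\mathbf 1_{\mathcal G}]\to0$. Hence
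$$\mathbb P(\mathcal G,\ \tau_2<\tau_1)\to0.$$

Put $\eta_0=\mu/(2N^2C^4)$. On $\mathcal G\cap\{t<\tau\}$, the conditional expectation of $\|r(\theta_{t+1})\|^2$ is at most
$$\big(1-2\eta\mu+\eta\mu/2+\eta^2N^2C^4\big)\|r(\theta_t)\|^2\le(1-\eta\mu)\|r(\theta_t)\|^2.$$
It follows that
$$\mathbb E\big[\|r(\theta_t)\|^2\,\mathbf 1_{\mathcal G\cap\{t\le\tau\}}\big]\le R_0^2(1-\eta\mu)^t. \tag{12}$$

Each step has length at most $\eta C\|r(\theta_t)\|$. By (12), the expected path length up to $\tau$, on $\mathcal G$, is at most $2CR_0/\mu$. Markov's inequality gives
$$\mathbb P(\mathcal G,\ \tau<\infty)\le\frac{2CR_0}{\mu R}+o(1).$$

On $\mathcal G\cap\{\tau=\infty\}$ the path length is almost surely finite. By (12), so is $\sum_t(1-\eta\mu/2)^{-t}\|r(\theta_t)\|^2$. Both conclusions therefore hold on this event. Since $r(\theta_0)$ is tight, letting $n\to\infty$, then $R\to\infty$, then $R_0\to\infty$ completes the proof. ∎

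### A.4 Theorem 3: Divergence on Two-Layer Networks

**Regularity.** Both quantizers clearly satisfy B1.

For the per-group quantizer, B2 is the law of large numbers over groups. The map from one group to its output law is $\mathcal W_2$-continuous and positively homogeneous. By compactness, for each $\epsilon>0$ there is $C_\epsilon$ such that, on one group,
$$\mathcal W_2^2(Q(z),Q(z'))\le\epsilon(\|z\|^2+\|z'\|^2)+C_\epsilon\|z-z'\|^2.$$
Using the same grouping for both inputs and summing gives B3. The quantizer is unbiased. It is lossy because an interior entry of a Gaussian group is almost surely off the grid.

For the fixed-grid quantizer at unit scale, the scalar output law has bounded support and is uniformly $\mathcal W_2$-continuous in the input. The scales of $z$ and $z'$ have the same deterministic limit. If this limit is positive, B2 and B3 follow from that continuity and the law of large numbers. If it is zero, they follow from B1.

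**Choosing the data.** We use the following case of Schoenberg's theorem [18]. If $\kappa(s)=\sum_k\kappa_ks^k$, with $\sum_k|\kappa_k|<\infty$ and some $\kappa_k<0$, then there are finitely many unit vectors in some dimension for which $[\kappa(x_a^\top x_b)]$ has a negative eigenvalue.

After a small perturbation, $|x_a^\top x_b|<1$ for $a\ne b$. Entrywise powers of the Gram matrix then tend to $I$. Consequently, every kernel with nonnegative summable coefficients, infinitely many of them positive, is positive definite on these vectors.

For network (5), Mehler's formula $\mathbb EF(Z_a)G(Z_b)=\sum_k[F]_k[G]_k(x_a^\top x_b)^k$ expresses both $\Theta^Q$ and $\Theta^{\mathrm{id}}$ as power series in $s=x_a^\top x_b$. If $\phi'$ is bounded and nonconstant, it is not a polynomial. The series for $\Theta^{\mathrm{id}}$, whose coefficients are nonnegative, then has infinitely many positive ones. By the divergence criterion, it suffices to find one negative coefficient in the series for $\Theta^Q$.

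**Lemma 3.** *Let $Z\sim\gamma$, and let $K$ be the conditional expectation operator of a pair $(Z,\hat Z)$. If the pair is not of the form (1) with nonnegative moments, then $[F]_k[KF]_k<0$ for some $k$ and some nonconstant $F\in C_b^\infty$.*

*Proof.* Suppose all these products are nonnegative. Two linearly independent functionals can take opposite signs, so $[KF]_k=\lambda_k[F]_k$ on $C_b^\infty$, with $\lambda_k\ge0$. Taking $F=1$ gives $\lambda_0=1$, and hence $\hat Z\sim\gamma$. The identities therefore extend to $L^2(\gamma)$, and Lemma 2 gives a contradiction. A constant $F$ cannot give a negative product. ∎

*Proof of (a).* Unbiasedness and B2 give $\mathbb EZ\hat Z=1$ under $\pi_1$, with B1 supplying uniform integrability. If $\pi_1$ had the form (1), then $\mathbb E\hat Z^2=1$ and so $\hat Z=Z$. This contradicts lossiness.

Take $F$ from Lemma 3 and let $\phi'=F$. The series for $\Theta^Q$ is $\sum_k[F]_k[K_1F]_ks^{k+1}$, which has a negative coefficient. ∎

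*Proof of (b).* Over any fixed number of steps, all scales $\sigma$ tend to one in probability. When $\sigma>1/2$, the rule $\mathbf 1[\hat z>0]$ agrees on the grid with the continuous function $\operatorname{clip}(2\hat z/\Delta,0,1)$. By the last sentence of Lemma 1, Prop. 1 therefore applies.

The relevant conditional means are
$$\psi(z)=\mathbb P(\hat Z>0\mid Z=z)=\operatorname{clip}(z/\Delta,0,1),\qquad
\chi(z)=\mathbb E[\phi(\hat Z)\mid Z=z]=\operatorname{clip}(z,0,J\Delta).$$
For Lipschitz $F$, integration by parts gives $[F]_{k+1}=[F']_k/\sqrt{k+1}$. The coefficient of $s^{k+1}$ in $\Theta^Q$ is thus
$$[\phi']_k\Big([\psi]_k+\frac{[\chi']_k}{k+1}\Big). \tag{13}$$

For $k\ge1$, put
$$q_k(x)=\int_x^\infty H_k\,d\gamma=\frac{H_{k-1}(x)e^{-x^2/2}}{\sqrt{2\pi k}}.$$
Then $[\phi']_k=q_k(0)$, $[\chi']_k=q_k(0)-q_k(J\Delta)$ and $[\psi]_k=\Delta^{-1}\int_0^\Delta q_k(x)\,dx$. For odd $k\ge3$ we have $q_k(0)\ne0$, and one more integration gives
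$$\frac{[\psi]_k}{q_k(0)}=\frac{e^{-\Delta^2/2}H_{k-2}(\Delta)}{\Delta\,H_{k-2}'(0)}.$$

The function $u(x)=e^{-x^2/4}H_j(x)$ solves $u''+\omega_j^2u=x^2u/4$, where $\omega_j=\sqrt{j+1/2}$. Variation of constants gives, for fixed $x$,
$$u(x)=\begin{cases}u(0)\big(\cos\omega_jx+O(1/\omega_j)\big),&j\text{ even},\\[2pt] u'(0)\,\omega_j^{-1}\big(\sin\omega_jx+O(1/\omega_j)\big),&j\text{ odd}.\end{cases}$$
The even case shows that $[\chi']_k/q_k(0)=O(1)$. By the odd case, (13) equals
$$q_k(0)^2\Big(\frac{e^{-\Delta^2/4}\sin(\omega_{k-2}\Delta)}{\omega_{k-2}\Delta}+O(1/k)\Big).$$
As $k$ runs over odd integers, $\omega_{k-2}$ tends to infinity with gaps tending to zero. The sine is therefore below $-1/2$ infinitely often. Since $\omega_{k-2}\asymp\sqrt k$, some coefficient is negative. ∎

### A.5 Proposition 2: The Noise of Algorithm 1

The columns of $\hat U$ are unit vectors, so $\|\hat UR\|\le\sqrt m\,\|z\|$. Gram–Schmidt commutes with row permutations, and the map $u_j\mapsto\hat u_j$ commutes in law with every orthogonal map. This proves B1.

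Given $u_j$, the law of $\hat u_j$ is invariant under orthogonal maps fixing $u_j$. Hence
$$\hat u_j=\rho_ju_j+\sqrt{1-\rho_j^2}\,\zeta_j,$$
where $\zeta_j$ is uniform on the unit sphere of $u_j^\perp$ and independent of $\rho_j$. The law of $\rho_j$ does not depend on $u_j$, and $\rho_j\to\rho$ in probability.

Realize $\zeta_j$ as the normalized projection of a standard Gaussian vector $\xi_j$ onto $u_j^\perp$. Then $\mathbb E\|\zeta_j-\xi_j/\sqrt n\|^2\to0$. With $\Xi=(\xi_j)_j$, we obtain, uniformly in $z$,
$$\mathbb E\big\|Q(z)-\rho z-\sqrt{1-\rho^2}\,\Xi R/\sqrt n\big\|^2\le o(1)\,\|z\|^2.$$
Given $z$, the rows of $\Xi R/\sqrt n$ are independent $\mathcal N(0,z^\top z/n)$. The law of large numbers and continuity of the matrix square root now give B2, with noise channel $\mathrm{OU}(\delta_\rho)$, and B3.

For the sign code with $k=\lceil\beta n\rceil$, the cosine is $k^{-1/2}\sum_{i\le k}|u_i|$. Writing $u$ as a normalized Gaussian vector shows that it converges to $\sqrt{2\beta/\pi}$. ∎

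### A.6 Theorem 4: Gaussian Inputs

*Proof of (a).* Let $\Lambda$ be the self-adjoint operator that fixes constants and multiplies Hermite degree $k\ge1$ by $\lambda_{k-1}$. Then $\Lambda\succeq0$ and $\mathcal L_\nu=\frac12\langle r,\Lambda r\rangle$.

By dominated convergence, $r$ is differentiable in $L^2$ as a function of $w$. Its derivative when $w_i$ moves in a direction $e\perp w_i$ is
$$Dr=\alpha_i(e^\top x)\,\phi'(w_i^\top x).$$
The function $(e^\top x)H_k(w_i^\top x)$ has pure Hermite degree $k+1$, and $KH_k=\lambda_kH_k$. Therefore
$$\Lambda Dr=\alpha_i(e^\top x)(K\phi')(w_i^\top x),\qquad D\mathcal L_\nu=\langle r,\Lambda Dr\rangle=e^\top V_i.$$
This proves the gradient formula.

For any bounded Borel $\psi$, the map $w_i\mapsto\psi(w_i^\top x)x$ is continuous in $L^2$ on the sphere, by approximating $\psi$ with continuous functions in $L^4(\gamma)$. Thus $V$ is differentiable wherever $r=0$, and only the derivative of $r$ contributes. Its Jacobian there is the bilinear form $\langle Dr,\Lambda D'r\rangle$ on pairs of tangent directions, which is symmetric positive semidefinite. The last claim follows from the definition of $\mathcal L_\nu$. ∎

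*Proof of (b).* Take $F$ from Lemma 3, let $\phi'=F$, and put
$$\kappa(s)=\sum_k[F]_k[KF]_ks^k.$$
By Schoenberg's theorem, there are unit vectors $w_1^*,\dots,w_n^*$ for which $M=[\kappa(w_i^{*\top}w_j^*)]$ has a negative eigenvalue. Add one input dimension, spanned by a unit vector $e$ orthogonal to all of them. Set $\alpha_i=1$ and $y=f_{w^*}$.

As in (a), $V$ is differentiable at $w^*$. Its Jacobian sends the tangent vector $(c_je)_j$ to the vector whose $i$-th block is
$$(I-w_i^*w_i^{*\top})\sum_jc_j\,\mathbb E\big[F(w_j^{*\top}x)\,(KF)(w_i^{*\top}x)\,(e^\top x)\,x\big]=(Mc)_i\,e.$$
The equality holds because $e^\top x$ is standard normal and independent of the other coordinates. The Jacobian of $-V$ therefore has a positive eigenvalue. ∎
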